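# Fair Streaming PCA with Many Groups: A Tight Memory–Sample Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair streaming PCA (Lee, Cho, Yun and Yun, 2023) seeks $k$ principal components of $d$-dimensional data that avoid the directions in which sensitive groups differ, using $O(dk)$ memory. With $g$ groups, however, the proposed method stores $m$ eigenvectors per group, which takes $gmd$ memory. We show that every saving on this memory is paid for in samples. On the statistical side, a learner with $s\ge dk$ bits needs $\Omega(gd\,\Delta^{-2}\max\{1,gmd/s\})$ samples, where $\Delta$ is the eigengap and $m\le k\le gm$. This holds for well-conditioned Gaussian groups at constant accuracy. On the algorithmic side, a round-robin power method matches the bound up to logarithms. For $k=m$, the $O(dk)$ budget therefore makes the sample complexity quadratic in the number of groups, while larger memory makes it linear. The penalty disappears if only the means are matched.

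## 1 Introduction

Fair PCA looks for a low-dimensional representation that retains variance while hiding a sensitive attribute (Olfat and Aswani, 2019; Kleindessner et al., 2023). Lee et al. (2023) brought this problem to data streams. They remove the mean difference between two groups and $m$ leading eigenvectors of the second moment difference. For $m=O(k)$, their fair noisy power method uses $O(dk)$ memory, as ordinary streaming PCA does. Its sample bound is linear in $1/p_{\min}$, where $p_{\min}$ is the probability of the rarer group.

Sensitive attributes often take many values, especially when they are intersections of other attributes. Lee et al. (2023, Section 5.3 and Appendix C) handle $g$ groups by comparing each group with the rest. They give no guarantee for this extension, and it stores about $gmd$ numbers although its output has only $dk$. Can a better algorithm keep both the $O(dk)$ memory and the linear dependence on $1/p_{\min}$?

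We show that none can. Our results are the following.

- We prove a memory–sample lower bound that remains nontrivial from $dk$ bits up to $gmd$ bits (Section 3). For $k=m$ and equally likely groups, $O(dk)$ memory turns $1/p_{\min}$ into $1/p_{\min}^2$.
- We give an algorithm that attains the whole trade-off up to logarithmic factors (Sections 4.1 and 4.2).
- We show that matching only the means of $g$ groups takes $O(dk)$ memory and $\tilde O(gd)$ samples (Section 4.3).

## 2 Preliminaries

**Notation.** $\mathrm{St}(d,k)$ is the set of $d\times k$ matrices with orthonormal columns. $\Pi_A$ projects onto the column space of $A$, and $\Pi_A^\perp=I-\Pi_A$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $[A_a]_a$ for $[A_1|\cdots|A_g]$. The letters $c,C$ denote positive absolute constants, and tildes hide logarithmic factors.

**Setup.** Samples $(a,x)\in[g]\times\mathbb R^d$ are i.i.d., with $a$ uniform, $\mathbb Ex=0$ and $\Sigma=\mathbb Exx^\top$. We assume $g\ge2$ and $g(m+1)+k\le d$. Let $\mathbb E_a$ and $\mathbb E_{\neg a}$ denote expectation inside and outside group $a$, and put
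$$f_a=\mathbb E_a x-\mathbb E_{\neg a}x,\qquad S_a=\mathbb E_a xx^\top-\mathbb E_{\neg a}xx^\top .$$
Let $P_a\in\mathrm{St}(d,m)$ contain the top $m$ eigenvectors of $S_a$, ordered by magnitude.

**Fair PCA.** The *unfair subspace* $\mathrm{col}(U)$ of Lee et al. is the range of
$$F=\sum_{a}\left(P_aP_a^\top+f_af_a^\top\right).$$
The target $V_\star$ consists of the top $k$ eigenvectors of $\Gamma=\Pi_U^\perp\Sigma\Pi_U^\perp$. Their PAFO (probably approximately fair and optimal) criterion asks that the output $V\in\mathrm{St}(d,k)$ satisfy, with high probability,
$$\operatorname{tr}(V^\top\Sigma V)\ge\operatorname{tr}(V_\star^\top\Sigma V_\star)-\varepsilon_{\rm o},\qquad\|\Pi_UV\|\le\varepsilon_{\rm f}.\tag{1}$$
Our lower bound also covers the usual subspace criterion.

**Definition 1.** $V$ is *$\varepsilon$-accurate* if it satisfies (1) with $\varepsilon_{\rm f}+\varepsilon_{\rm o}/k\le\varepsilon$, or if $\|\Pi_V-\Pi_{V_\star}\|^2\le\varepsilon$.

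**Definition 2.** An *$s$-bit learner* reads $N$ samples once and keeps a state in $\{0,1\}^s$ between samples. Each update is any measurable function of the time, the state, the current sample and a free random seed. The output is a function of the last state and the seed.

We work with the class $\mathcal F(\Delta,\chi)$ defined by two assumptions, where $0<\Delta\le1\le\chi$.

**Assumption 1.** $\mathbb E_a\exp(\langle v,x\rangle^2/\chi)\le2$ for every group $a$ and unit vector $v$.

**Assumption 2.** The singular values $\nu_i$ of each $S_a$ satisfy $\nu_m-\nu_{m+1}\ge\Delta$ and $\nu_m\le\chi\Delta$. The eigenvalues $\kappa_i$ of $\Gamma$ satisfy $\kappa_k-\kappa_{k+1}\ge1/\chi$. The nonzero eigenvalues of $F$ lie in $[1/\chi,\chi]$.

The gap conditions correspond to those of Lee et al. The condition on $F$ makes the unfair subspace stable under perturbation.

## 3 Statistical Viewpoint: A Memory–Sample Lower Bound

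Throughout this section, $C_0$ is a large absolute constant and
$$g\ge C_0,\quad 1\le m\le k\le gm,\quad d\ge C_0gm,\quad\Delta\le\tfrac14,\quad\varepsilon\le240^{-2},\quad s\ge dk.\tag{2}$$
When $k>gm$, storing all the $P_a$ already fits in $O(dk)$ memory.

### 3.1 A Hard Family of Gaussian Groups

Set $n=\lfloor(d-k)/2\rfloor$, $\lambda=2\Delta$ and $t=240\sqrt\varepsilon\le1$. If $d-k$ is odd, the last coordinate is zero and we ignore it.

Define $J=[J_a]_a\in\mathbb R^{k\times gm}$ by placing a one at $(i,j)$ whenever $i\equiv j\pmod k$, then scaling each row to unit length. The $m$ columns of a block $J_a$ use distinct rows, so
$$JJ^\top=I_k,\qquad\|J_a\|^2\le 1/\lfloor gm/k\rfloor\le 2k/(gm).$$

Draw $\Theta$ uniformly from $\mathrm{St}(n,k)$. Independently, draw $W=[W_a]_a\in\mathbb R^{n\times gm}$ with i.i.d. $\mathcal N(0,1/n)$ entries. A sample from group $a$ is $x=(x_1,x_2,x_3)\in\mathbb R^k\times\mathbb R^n\times\mathbb R^n$, where
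$$\phi=\sqrt\lambda J_ah,\qquad x_1=\phi+\sqrt2\,\xi_1,\qquad x_2=\sqrt\lambda W_ah+\xi_2,\qquad x_3=t\Theta\phi+\xi_3.\tag{3}$$
Here $h\in\mathbb R^m$ and $\xi_1,\xi_2,\xi_3$ are fresh independent standard Gaussian vectors. On this family, solving fair PCA reveals $\Theta$.

**Lemma 1.** There is a fixed map $V\mapsto\hat\Theta$, with $\|\hat\Theta\|_F\le\sqrt k$, such that the following holds with probability at least $0.99$ over $W$. For every $\Theta$, the instance (3) lies in $\mathcal F(\Delta,10)$, and every $\varepsilon$-accurate $V$ gives $\|\hat\Theta-\Theta\|_F\le0.1\sqrt k$.

To learn $\Theta$, one would like to average $x_3\phi^\top$. The factor $\phi$ is latent, and the main clue to it is $W_a^\top x_2$. Using that clue requires holding $W_a$ in memory, but $s$ bits hold only about an $s/(gmd)$ fraction of $W$. The next lemmas turn this intuition into a bound for all learners.

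### 3.2 How Fast a Bounded State Can Learn

Fix the learner's seed and cut the stream into blocks of $b=\lceil gm/\lambda\rceil$ samples. Let $\pi=(M_1,\dots,M_{\lceil N/b\rceil})$ list the states at the ends of the blocks. We measure progress by a projected Fisher information,
$$\mathsf{FI}=\mathbb E\left\|\Pi_\Theta^\perp\nabla_\Theta\log p(\pi\mid\Theta,W)\right\|_F^2 .$$

**Lemma 2.** If a function $\hat\Theta$ of $\pi$ satisfies $\|\hat\Theta\|_F\le\sqrt k$ and $\mathbb E\langle\hat\Theta,\Theta\rangle\ge k/4$, then $\mathsf{FI}\ge k(n-k)^2/16$.

**Lemma 3.** Every $s$-bit learner satisfies
$$\text{(i)}\ \ \mathsf{FI}\le\left\lceil\frac Nb\right\rceil\frac{40\lambda t^2ks}{g},\qquad\qquad\text{(ii)}\ \ \mathsf{FI}\le\frac{6N\lambda^2t^2nk}{g}.$$

Together, the three lemmas give the main result. All proofs for this section are in Appendix B.

**Theorem 1.** Assume (2). Suppose an $s$-bit learner returns an $\varepsilon$-accurate output with probability at least $2/3$ on every instance of $\mathcal F(\Delta,10)$ with Gaussian groups. Then
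$$N\ \ge\ c\,\frac{gd}{\Delta^2\varepsilon}\,\max\left\{1,\frac{gmd}{s}\right\}.$$

The first factor is needed however large the memory is. The second is the price of not storing the unfair subspace.

The usual Fisher information argument charges each stored bit one unit of score variance (Barnes et al., 2020). Here that accounting would give order $gmd^2/(\Delta^2\varepsilon s)$, which shows no cost of memory once $s\ge dk$. Lemma 3 gains a further factor $g$ by using the memory limit twice. The state at the end of a block records little of the noise, and the state at its start knows too little about $W$ to choose the useful part.

**Remark 1.** Lee et al. assume bounded data. Write each Gaussian group as $\Sigma_a^{1/2}z$, condition $z$ on $\|z\|\le2\sqrt d$, and rescale $z$ to identity covariance. This preserves the first two moments and changes each sample by $e^{-\Omega(d)}$ in total variation. Theorem 1 therefore holds for bounded data whenever its bound is at most $e^{cd}$.

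## 4 Algorithmic Viewpoint: Attaining the Trade-off

### 4.1 A Round-Robin Power Method

The algorithm handles $q\in[g]$ groups at a time and relearns their eigenvectors whenever it needs them. Let $\omega_a(a')$ equal $g$ if $a'=a$ and $-g/(g-1)$ otherwise. A batch of $\mathcal B$ samples defines the unbiased estimates
$$\hat S_a=\frac1{\mathcal B}\sum_i\omega_a(a_i)x_ix_i^\top,\qquad\hat f_a=\frac1{\mathcal B}\sum_i\omega_a(a_i)x_i,\qquad\hat\Sigma=\frac1{\mathcal B}\sum_ix_ix_i^\top .$$
Products with these matrices are accumulated sample by sample.

> **Algorithm 1: Sweep$(V)$**
> 1. Set $D=0$ and split $[g]$ into $\lceil g/q\rceil$ chunks of size at most $q$.
> 2. For each chunk $\mathcal Q$ in turn:
>    - Draw a standard Gaussian $d\times m$ matrix $\hat P_a$ for each $a\in\mathcal Q$.
>    - Repeat $2T$ times: read a fresh batch and set $\hat P_a\gets\hat S_a\hat P_a$ for all $a\in\mathcal Q$.
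>    - Orthonormalize each $\hat P_a$, and compute the $\hat f_a$ from one more batch.
>    - Add $\sum_{a\in\mathcal Q}(\hat P_a\hat P_a^\top+\hat f_a\hat f_a^\top)V$ to $D$, then erase these estimates.
> 3. Return $V-D/\chi$.

> **Algorithm 2: Round-robin fair power method**
> 1. Draw a standard Gaussian $d\times k$ matrix $V$.
> 2. Repeat $T$ times: apply Sweep $T$ times, set $V\gets\hat\Sigma V$ on a fresh batch, and apply Sweep $T$ more times.
> 3. Return an orthonormal basis of $\mathrm{col}(V)$.

For a target error $\eta$ and failure probability $\delta$, both in $(0,1)$, we take
$$T=\left\lceil C\chi^2\log\frac{d\chi}{\eta\delta}\right\rceil,\qquad\mathcal B=\left\lceil\frac{C\chi^8T^2g(d+T)}{\Delta^2\eta^2}\right\rceil .$$

### 4.2 The Method Is Optimal up to Logarithms

A sweep multiplies $V$ by $I-\hat F/\chi$, where $\hat F$ estimates $F$. Bounding the $g$ eigenvector errors separately would cost an extra factor $g$ in samples. The next lemma avoids that loss.

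**Lemma 4.** Let $\rho=C\chi\sqrt{g(d+T)/\mathcal B}$ and $z=6\chi\rho/\Delta+\sqrt g\,e^{-T/(2\chi)}$. With probability at least $1-\delta/2$, every sweep has $\|\hat F-F\|\le15\chi z$, and every $\hat\Sigma$ has $\|\hat\Sigma-\Sigma\|\le\rho$.

**Theorem 2.** Let $m\ge1$. On $\mathcal F(\Delta,\chi)$, Algorithm 2 stores $O(d(k+qm))$ numbers, uses
$$N=\mathrm{poly}(\chi)\cdot\tilde O\left(\frac{gd}{\Delta^2\eta^2}\cdot\frac gq\right)$$
samples, and achieves $\|\Pi_V-\Pi_{V_\star}\|\le\eta$ with probability at least $1-\delta$. This implies (1) with $\varepsilon_{\rm f}=\eta$ and $\varepsilon_{\rm o}=2k\chi\eta$. For fixed $\chi$, polylogarithmically many bits per number suffice.

Take $q$ as large as the memory permits. Under (2), once $s$ exceeds $dk$ by a polylogarithmic factor, Theorems 1 and 2 show that the optimal sample size on $\mathcal F(\Delta,10)$ is
$$\tilde\Theta\left(\frac{gd}{\Delta^2\eta^2}\max\left\{1,\frac{gmd}s\right\}\right)$$
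for subspace error $\eta$. The same formula with $\eta=1$ holds for PAFO learning at small constant $\varepsilon_{\rm f}$ and $\varepsilon_{\rm o}/k$.

### 4.3 Matching Means Incurs No Such Penalty

**Proposition 1.** Let $m=0$, and drop the conditions on $S_a$ from Assumption 2. Then the guarantee of Theorem 2 is attained with $O(dk)$ stored numbers and $\mathrm{poly}(\chi)\tilde O(gd/\eta^2)$ samples.

Thus for $k=1$ and $\tilde O(d)$ memory, removing one eigenvector per group in addition to the means raises the sample size from $\tilde O(gd)$ to $\tilde\Theta(g^2d)$, at constant gap and accuracy. Appendix C proves the results of this section.

## 5 Other Related Works

**Fair PCA and fair streaming.** Kleindessner et al. (2023) solve multi-group mean matching offline. Memory lower bounds under fairness constraints are known for submodular maximization (El Halabi et al., 2023) and sliding-window clustering (Cohen-Addad et al., 2025). Both concern worst-case streams, whereas ours is i.i.d.

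**Streaming PCA.** Without fairness constraints, memory proportional to the output suffices for near-optimal sample bounds in standard settings (Mitliagkas et al., 2013; Jain et al., 2016). Algorithm 2 builds on the noisy power method of Hardt and Price (2014) and its fair version by Lee et al. (2023).

**Memory–sample trade-offs.** Raz (2016) and Brown et al. (2022) show that sample-efficient learning can need far more memory than its output. Trade-offs are also known for correlation detection (Dagan and Shamir, 2018), tensor PCA and non-Gaussian component analysis (Dudeja and Hsu, 2024; see also arXiv:2612.42591), and sparse PCA (Garg et al., 2026). We know of no published bound that implies Theorem 1.

Treating the states between blocks as messages is standard in this literature. Our Fisher information accounting follows Barnes et al. (2020), and Lemma 2 is a van Trees argument (Gill and Levit, 1995). The new ingredients are the family (3) and the double use of the memory limit in Lemma 3.

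## 6 Conclusion

We determined, up to logarithms, how memory and samples trade against each other in fair streaming PCA with many groups. The $gmd$ memory of the one-versus-all method is necessary for the best sample complexity. Below that level, the optimal strategy is to process as many groups as fit in memory and to cycle through them.

# Appendix

## A Limitations and Future Directions

**Accuracy and conditioning.** The dependence on accuracy is tight for subspace error. For the PAFO criterion, a gap between $1/\varepsilon$ and $1/\varepsilon^2$ remains. We have not optimized the constants or the dependence on $\chi$.

**Other group structures.** We treat one attribute with equally likely values, and the lower bound assumes $m\le k$. Our results do not determine the trade-off for many balanced binary attributes, or for $m>k$.

## B Proofs of Lemmas 1–3 and Theorem 1

### B.1 A Transport Inequality

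Information is measured in nats, so an $s$-bit state has entropy at most $s$.

**Proposition 2 (Talagrand, 1996).** Let $\gamma$ be a standard Gaussian measure and $\mu$ any probability measure on the same Euclidean space. There is a coupling of $Z\sim\mu$ and $Z'\sim\gamma$ with $\mathbb E\|Z-Z'\|_2^2\le2\,\mathrm{KL}(\mu\|\gamma)$.

Let $Z$ be a standard Gaussian matrix and $O$ any random variable. Applying Proposition 2 to the law of $Z$ given $O$ produces a standard Gaussian $Z'$, *independent of $O$*, such that
$$\mathbb E\big\|\mathbb E[Z\mid O]\big\|_F^2\le\mathbb E\|Z-Z'\|_F^2\le2I(Z;O).\tag{4}$$
The first inequality is Jensen's, since $\mathbb E[Z'\mid O]=0$.

### B.2 Proof of Lemma 1 – Reading $\Theta$ from the Output

Let $E$ be the first $k$ columns of the identity. Let $B=[B_a]_a$ stack $J$, $W$ and $t\Theta J$ vertically. Group $a$ is $\mathcal N(0,\Sigma_a)$ with
$$\Sigma_a=I+EE^\top+\lambda B_aB_a^\top .$$

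For large $C_0$, we have $\|W^\top W-I\|\le0.01$ with probability at least $0.99$ (Vershynin, 2018, Theorem 4.6.1). On this event,
$$0.99\,D\preceq B^\top B\preceq1.01\,D,\qquad D=I+(1+t^2)J^\top J.\tag{5}$$
The spectra of $B^\top B$ and of each $B_a^\top B_a$ therefore lie in $[0.99,3.03]$. Hence $\|\Sigma_a\|\le3.6$, which gives Assumption 1 because $(1-7.2/10)^{-1/2}<2$.

*The unfair subspace.* We have $f_a=0$ and
$$S_a=\lambda B_aB_a^\top-\frac{\lambda}{g-1}\sum_{a'\ne a}B_{a'}B_{a'}^\top .$$
The second term has norm at most $3.03\lambda/(g-1)$. For $g\ge C_0$, Weyl's inequality gives $\nu_m\in[0.9\lambda,3.1\lambda]$ and $\nu_{m+1}\le0.1\lambda$, as Assumption 2 requires.

Put $Q_a=B_a(B_a^\top B_a)^{-1/2}$. The squared singular values of $[Q_a]_a$ lie in $[0.32,3.07]$. By the Davis–Kahan theorem, we can choose the basis $P_a$ so that $\|P_a-Q_a\|\le C/g$. Then $\|[P_a-Q_a]_a\|\le C/\sqrt g$. So $F$ has rank $gm$ and nonzero eigenvalues in $[1/4,4]$. Since $\mathrm{col}(P_a)\subseteq\mathrm{col}(B)$, we get $\mathrm{col}(U)=\mathrm{col}(B)$.

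*The fair components.* It follows that $\Gamma=\Pi_U^\perp+\Pi_U^\perp EE^\top\Pi_U^\perp$. Let $G=E^\top\Pi_UE=J(B^\top B)^{-1}J^\top$. Since $JD^{-1}J^\top=I/(2+t^2)$, inequality (5) gives
$$\|(2+t^2)G-I\|\le0.011.$$
In particular $E^\top\Pi_U^\perp E\succeq0.49I$. Thus $V_\star$ spans $\mathrm{col}(\Pi_U^\perp E)$ and $\kappa_k-\kappa_{k+1}\ge0.49$, completing Assumption 2. Also $\Pi_{V_\star}E=\Pi_U^\perp E$, whose third block of rows is $-t\Theta G$.

*Decoding.* Suppose $V$ satisfies (1). Then $\|V^\top(\Sigma-\Gamma)V\|\le2\|\Sigma\|\varepsilon_{\rm f}\le8\varepsilon_{\rm f}$, and the eigengap gives
$$\tfrac{0.49}2\|\Pi_V-\Pi_{V_\star}\|_F^2\le\operatorname{tr}\big(\Gamma(\Pi_{V_\star}-\Pi_V)\big)\le\varepsilon_{\rm o}+8k\varepsilon_{\rm f}.$$
So both kinds of $\varepsilon$-accuracy imply $\|\Pi_V-\Pi_{V_\star}\|_F\le6\sqrt{k\varepsilon}=t\sqrt k/40$.

Multiply the third block of $\Pi_VE$ by $-(2+t^2)/t$. The result is within $(3/40+0.011)\sqrt k\le0.1\sqrt k$ of $\Theta$. Let $\hat\Theta$ be its projection onto the Frobenius ball of radius $\sqrt k$. This ball contains $\Theta$, so the error does not increase. ∎

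### B.3 Proof of Lemma 2 – The Information Required

The probability $p(\pi\mid\Theta,W)$ is a Gaussian integral. It is smooth in $\Theta\in\mathbb R^{n\times k}$, and it is either always zero or always positive.

Given the other columns, the column $\theta_i$ of $\Theta$ is uniform on a unit sphere of dimension $n-k$. Its tangent space is $\mathrm{col}(\Theta)^\perp$. Linear functions on this sphere are Laplace eigenfunctions with eigenvalue $n-k$. Integration by parts therefore gives, for smooth $\psi$ and fixed $v$,
$$(n-k)\,\mathbb E[\psi(\Theta)\langle v,\theta_i\rangle]=\mathbb E\langle v,\Pi_\Theta^\perp\nabla_{\theta_i}\psi(\Theta)\rangle .$$
Take $\psi=p(\pi\mid\cdot,W)$ and let $v$ be column $i$ of $\hat\Theta(\pi)$. Summing over $i$ and $\pi$ and averaging over $W$, we obtain
$$(n-k)\frac k4\le(n-k)\,\mathbb E\langle\hat\Theta,\Theta\rangle=\mathbb E\langle\hat\Theta,\Pi_\Theta^\perp\nabla_\Theta\log p\rangle\le\sqrt{k\,\mathsf{FI}}.\qquad∎$$

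### B.4 Proof of Lemma 3 – The Information Available

**Part (i).** Pad the last block with ignored samples. Given $(\Theta,W)$, the states form a Markov chain whose transition scores are martingale differences. So $\mathsf{FI}$ is a sum of one contribution per block.

Fix a block, with initial state $M$ and final state $M'$. Let $\mathbf a$ be its labels. Let $X_1,X_2,X_3,H,\Phi,\Xi$ be the matrices whose $b$ rows are its vectors $x_1,x_2,x_3,h,\phi,\xi_3$. Put $\beta=2\lambda k/(gm)$, and note that
$$\lambda\|J_a\|^2\le\beta,\qquad\lambda b\le2gm,\qquad\mathbb E\|\Phi\|_F^2=\lambda bk/g\le2km.$$

We have $X_3=t\Phi\Theta^\top+\Xi$, so the score of the transition is $t\,\mathbb E[\Xi^\top\Phi\mid M',M,\Theta,W]$. With $\Xi_\perp=\Xi\Pi_\Theta^\perp=X_3\Pi_\Theta^\perp$, the block contributes
$$\mathsf{FI}_1=t^2\,\mathbb E\big\|\mathbb E[\Xi_\perp^\top\Phi\mid M',M,\Theta,W]\big\|_F^2 .$$

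*Step 1: the final state records little of the noise.* Let
$$O=(\Theta,M,\mathbf a,X_1,X_2,X_3\Pi_\Theta).$$
The state $M'$ is a function of $(O,\Xi_\perp)$. Given $\Theta$, the matrix $\Xi_\perp$ is standard Gaussian on its subspace and independent of $(O,W,H)$. Therefore $(M',\Xi_\perp)$ is independent of $(W,H)$ given $O$.

Define $R=\mathbb E[\Xi_\perp\mid M',O]$ and $K=\mathbb E[RR^\top\mid O]$. Conditioning on the finer variables $(M',O,W,H)$ and using Jensen's inequality gives
$$\mathsf{FI}_1\le t^2\,\mathbb E\|R^\top\Phi\|_F^2=t^2\,\mathbb E\operatorname{tr}(\Phi^\top K\Phi).\tag{6}$$
Jensen's inequality also gives $K\preceq\mathbb E[\Xi_\perp\Xi_\perp^\top\mid O]\preceq nI$. For each value of $O$, applying (4) to $\Xi_\perp$ and $M'$ gives $\operatorname{tr}K\le2s$.

*Step 2: aligning $K$ with $\Phi$ requires information about $H$.* By (4), there is a standard Gaussian $H'$, independent of $O$, with $\mathbb E\|H-H'\|_F^2\le2I(H;O)$. Build $\Phi'$ from $H'$ and the same labels. Given $O$, its rows are independent and centered, with mean squared norm at most $\beta m$. Hence
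$$\begin{aligned}\mathbb E\operatorname{tr}(\Phi^\top K\Phi)&\le2\,\mathbb E\operatorname{tr}(\Phi'^\top K\Phi')+2n\beta\,\mathbb E\|H-H'\|_F^2\\&\le4\beta\big(ms+nI(H;O)\big).\end{aligned}\tag{7}$$

*Step 3: the initial state reveals little about $H$.* The matrix $H$ is independent of $O_0=(\Theta,M,\mathbf a)$. Given $(H,O_0)$, the matrices $X_1$, $X_2$ and $X_3\Pi_\Theta$ are independent. So $I(H;O)$ is at most the sum of their expected conditional divergences from the corresponding pure-noise laws. The first and third contribute
$$\left(\tfrac14+\tfrac{t^2}2\right)\mathbb E\|\Phi\|_F^2\le\tfrac32km.$$
With $\gamma$ the standard Gaussian law, the contribution of $X_2$ equals
$$\mathbb E\,\mathrm{KL}\big(P_{X_2\mid H,O_0}\,\|\,P_{X_2\mid H,\mathbf a}\big)+\mathbb E\,\mathrm{KL}\big(P_{X_2\mid H,\mathbf a}\,\|\,\gamma\big).\tag{8}$$

For the first term, observe that $I(W;\Theta,M)=I(W;M\mid\Theta)\le s$. Apply (4) to $\sqrt nW$. This gives a copy $W'$ of $W$, independent of $(\Theta,M)$, with $\mathbb E\|W-W'\|_F^2\le2s/n$. Construct it independently of the labels, latent vectors and noise of the current block.

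Replacing $W$ by $W'$ in $X_2$ changes its conditional law from $P_{X_2\mid H,O_0}$ to $P_{X_2\mid H,\mathbf a}$. By joint convexity of the divergence, the first term of (8) is at most
$$\frac\lambda2\sum_{i=1}^b\mathbb E\|(W-W')_{a_i}h_i\|_2^2=\frac{\lambda b}{2g}\,\mathbb E\|W-W'\|_F^2\le\frac{2ms}n .$$

For the second term, condition on $(H,\mathbf a)$. The $n$ columns of $X_2$ are then i.i.d. $\mathcal N(0,I+A)$, where $A\succeq0$ has entries $A_{ij}=\frac\lambda n\mathbf 1[a_i=a_j]\langle h_i,h_j\rangle$. Since $u-\log(1+u)\le u^2/2$ for $u\ge0$, this term is at most
$$\frac n4\mathbb E\|A\|_F^2\le\frac{\lambda^2}{4n}\left(3m^2b+\frac{b^2m}g\right)\le\frac{7gm^3}{4n}\le2m^2.$$
Here we used $\lambda\le1/2$ and $gm\le n$.

*Step 4: combining the bounds.* As $m\le k$, Step 3 gives $I(H;O)\le4km+2ms/n$. Since $n\le d/2$ and $s\ge dk$, we get $nI(H;O)\le4ms$. By (6) and (7),
$$\mathsf{FI}_1\le20t^2\beta ms=40\lambda t^2ks/g.$$

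**Part (ii).** The score of $\pi$ is a conditional expectation of the score of the $N$ samples. So $\mathsf{FI}$ is at most $N$ times the projected information of one sample.

Fix $(\Theta,W)$. The projected score of one sample is $t(\Pi_\Theta^\perp\xi_3)\,\mathbb E[\phi\mid a,x]^\top$, and its two random factors are independent. We have $\mathbb E[h\mid a,x]=\sqrt\lambda B_a^\top\Sigma_a^{-1}x$ and $\Sigma_a\succeq I$. So this vector has mean squared norm at most $\lambda\|B_a\|_F^2$ given $a$.

Finally, $\mathbb E\|B_a\|_F^2=m+(1+t^2)k/g\le3m$. One sample thus contributes at most $t^2n\beta\cdot3\lambda m=6\lambda^2t^2nk/g$. ∎

### B.5 Proof of Theorem 1 – The Lower Bound

Run the learner on the random instance (3). By Lemma 1 and averaging, some fixed seed gives $\langle\hat\Theta,\Theta\rangle\ge0.9k$ with probability at least $0.66$. The inner product is always at least $-k$, so its mean exceeds $k/4$. Since $n-k\ge d/3$, Lemma 2 gives $\mathsf{FI}\ge kd^2/144$.

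Lemma 3(ii) now yields $N\ge gd/(432\lambda^2t^2)$ for every $s$. If $s\le gmd$, Lemma 3(i) yields
$$\left\lceil\frac Nb\right\rceil\ge\frac{gd^2}{5760\lambda t^2s}\ge\frac d{5760m}\ge2 .$$
Therefore $N\ge\frac b2\lceil N/b\rceil\ge g^2md^2/(11520\lambda^2t^2s)$. Substituting $\lambda=2\Delta$ and $t=240\sqrt\varepsilon$ completes the proof. ∎

## C Proofs of Lemma 4, Theorem 2 and Proposition 1

### C.1 Power Iteration with Perturbed Matrices

The next lemma is an instance of the classical invariant cone argument.

**Lemma 5.** Let $A$ be a symmetric $d\times d$ matrix with singular values satisfying $\sigma_r-\sigma_{r+1}\ge\gamma>0$, and let $P$ contain its top $r$ eigenvectors in magnitude. Let $0<\zeta\le1$, and let $A_1,A_2,\dots$ be fixed matrices with $\|A_j-A\|\le\zeta\gamma/8$. Let $V_0$ be a standard Gaussian $d\times r$ matrix. With probability at least $1-\delta$, for all $j\ge C(\sigma_r/\gamma)\log(d/\zeta\delta)$, the matrix $A_j\cdots A_1V_0$ has rank $r$ and its column space lies in
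$$\mathcal C=\{v:\|\Pi_P^\perp v\|\le\zeta\|\Pi_Pv\|\}.$$

*Proof.* Put $\mu_+=\sigma_r-\gamma/4$ and $\mu_-=\sigma_{r+1}+\gamma/4$. For $v\in\mathcal C$ we have $\|v\|\le2\|\Pi_Pv\|$, so
$$\|\Pi_PA_jv\|\ge\mu_+\|\Pi_Pv\|,\qquad\|\Pi_P^\perp A_jv\|\le\zeta\mu_-\|\Pi_Pv\|.$$
Thus each $A_j$ maps $\mathcal C\setminus\{0\}$ into itself. For $v\notin\mathcal C$ we have $\|v\|\le2\|\Pi_P^\perp v\|/\zeta$, so $\|\Pi_P^\perp A_jv\|\le\mu_-\|\Pi_P^\perp v\|$.

It suffices to treat the first admissible $j$. Let $L=A_j\cdots A_1$, and let $R$ contain its top $r$ right singular vectors. The action of $L$ on $\mathrm{col}(P)$ shows that $\sigma_r(L)\ge\mu_+^j$. Every unit $u$ therefore satisfies
$$\|LV_0u\|\ge\mu_+^j\,\sigma_{\min}(R^\top V_0).\tag{9}$$
If $LV_0u\notin\mathcal C$, then its whole trajectory avoided $\mathcal C$, and so $\|LV_0u\|\le2\mu_-^j\|V_0\|/\zeta$.

With probability at least $1-\delta$, we have both $\sigma_{\min}(R^\top V_0)\ge c\delta/\sqrt r$ (Edelman, 1988) and $\|V_0\|^2\le2dr/\delta$. Since $\mu_-/\mu_+\le1-\gamma/(2\sigma_r)$, the upper bound then contradicts (9). ∎

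### C.2 Proof of Lemma 4 – Bounding the Error of a Sweep

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If independent variables satisfy $\sum_i\mathbb E|Y_i|^j\le\frac{j!}2vw^{j-2}$ for all $j\ge2$, their sum is within $\sqrt{2vu}+wu$ of its mean with probability at least $1-2e^{-u}$.

*Step 1: joint concentration.* Give each chunk one fresh batch. Fix matrices $L_a\in\mathbb R^{d\times d}$ and $Y_a\in\mathbb R^{d\times m}$ of norm at most one. We claim that each of
$$\big\|[L_a(\hat S_a-S_a)Y_a]_a\big\|,\qquad\big\|[\hat f_a-f_a]_a\big\|,\qquad\|\hat S_a-S_a\|,\qquad\|\hat\Sigma-\Sigma\|\tag{10}$$
is at most $\rho$, except with probability $e^{-T}$.

Test the first matrix against unit vectors $v$ and $u=(u_a)_a$. A sample $(a',x)$ in the batch of chunk $\mathcal Q$ contributes $1/\mathcal B$ times
$$y=\sum_{a\in\mathcal Q}\omega_a(a')\langle L_a^\top v,x\rangle\langle x,Y_au_a\rangle .$$
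Assumption 1 and Minkowski's inequality give $\mathbb E[|y|^j\mid a']\le2\,j!\,\chi^j\alpha^j$, where
$$\alpha=g\|u_{a'}\|\mathbf 1[a'\in\mathcal Q]+2\sqrt g\|u_{\mathcal Q}\|.$$
We have $\alpha\le3g$ and $\mathbb E\alpha^2\le10g\|u_{\mathcal Q}\|^2$. Since $\sum_{\mathcal Q}\|u_{\mathcal Q}\|^2=1$, Bernstein's inequality applies to the sum of all the $y$'s with variance parameter $40\chi^2g\mathcal B$ and scale $3\chi g$.

A union bound over two $1/4$-nets, with at most $9^{2d}$ pairs, proves the claim for the first matrix. The summands for the other three satisfy the same moment bounds.

*Step 2: the first $T$ iterations.* Our choice of $\mathcal B$ gives $\rho\le\Delta/8$ and $z\le1$. Condition on the batches and apply Lemma 5 with $\zeta=1$ to each group. For $T\le j\le2T$, the $j$th iterate of group $a$ then spans $P_a+Z_{a,j}$, where $P_a^\top Z_{a,j}=0$ and $\|Z_{a,j}\|\le1$.

*Step 3: the last $T$ iterations.* Suppress the index $a$. Let $E_j=\hat S-S$ be the error of batch $j$, and put $S_\perp=\Pi_P^\perp S$. Then
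$$Z_j=\big(S_\perp Z_{j-1}+\Pi_P^\perp E_j(P+Z_{j-1})\big)N_j^{-1},\qquad N_j=P^\top SP+P^\top E_j(P+Z_{j-1}).$$
Set $\mu=\nu_m-\Delta/4\ge3\Delta/4$ and $\theta=1-1/(2\chi)$. We have $\|N_j^{-1}\|\le1/\mu$ and $\|S_\perp\|\le\theta\mu$. Unrolling the recursion expresses $Z_{2T}$ as a term of norm at most $\theta^T$, plus
$$\sum_{j=T+1}^{2T}\theta^{2T-j}L_jE_jY_jC_j,\qquad L_j=\Big(\frac{S_\perp}{\theta\mu}\Big)^{2T-j}\Pi_P^\perp,\quad Y_j=\frac{P+Z_{j-1}}2,\quad\|C_j\|\le\frac2\mu\le\frac3\Delta .$$

The matrices $L_j$ are deterministic contractions. The $Y_j$ are contractions determined by the starting matrices and the batches of index below $j$; set them to zero if the iterate is outside the cone. So (10) applies conditionally for each $j$, jointly over all groups. After concatenation over $a$, the factors $C_j$ form a block-diagonal matrix of norm at most $3/\Delta$. Therefore
$$\|[Z_{a,2T}]_a\|\le\sqrt g\,\theta^T+\frac{3\rho}{\Delta(1-\theta)}\le z .$$

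*Step 4: assembling $\hat F$.* The matrix $\hat F$ does not depend on the choice of orthonormal bases. So we may take $\hat P_a=(P_a+Z_a)(I+Z_a^\top Z_a)^{-1/2}$, with $Z_a=Z_{a,2T}$.

Write $F=AA^\top$ with $A=[P_a|f_a]_a$, and define $\hat A$ likewise. Then $\|A\|\le\sqrt\chi$ and
$$\|\hat A-A\|\le z+\sqrt\chi z+\rho\le3\sqrt\chi z.$$
It follows that $\|\hat F-F\|\le15\chi z$.

The whole algorithm invokes (10) and Lemma 5 at most $O(gT^3)$ times. Our choice of $T$ lets each invocation fail with probability at most $\delta/(CgT^3)$, and a union bound finishes the proof. ∎

### C.3 Proof of Theorem 2 – Samples and Memory

Assumption 2 gives $\|(I-F/\chi)^T-\Pi_U^\perp\|\le e^{-T/\chi^2}$. Our parameters give $Tz\le c\eta/\chi^2$. On the event of Lemma 4, $T$ consecutive sweeps therefore apply a matrix within $30Tz+e^{-T/\chi^2}$ of $\Pi_U^\perp$.

Since $\|\Sigma\|\le\chi$, each round of Algorithm 2 applies a matrix within $\eta/(8\chi)$ of $\Gamma$. These matrices are independent of the initial $V$. Lemma 5, with $\gamma=1/\chi$ and $\zeta=\eta$, gives $\|\Pi_V-\Pi_{V_\star}\|\le\eta$, except with a further probability $\delta/2$.

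Criterion (1) follows because $\Pi_UV_\star=0$ and $\Pi_V-\Pi_{V_\star}$ has rank at most $2k$. The algorithm reads $O(T^3g/q)$ batches. It stores $O(1)$ matrices of size $d\times k$ and $O(q)$ of size $d\times m$.

For the word length, fix $\chi$. Apart from orthonormalizations, the computation consists of products of polylogarithmically many matrices, each a sum of polynomially many terms. With high probability, all intermediate values are at most $\exp(\mathrm{polylog})$. By (9), every matrix that is orthonormalized has smallest singular value at least $\exp(-\mathrm{polylog})$. Rounding errors are thus amplified by at most $\exp(\mathrm{polylog})$, so words of length $\mathrm{polylog}(d/\Delta\eta\delta)$ suffice. ∎

### C.4 Proof of Proposition 1 – Means Only

Here $F=AA^\top$ with $A=[f_a]_a$. Let $\hat A$ and $\hat A'$ be its estimates from two consecutive batches. Replace Sweep by $V\mapsto V-\hat A'\hat A^\top V/\chi$.

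During the first batch, accumulate the $g\times k$ matrix $Y=\hat A^\top V$. During the second, accumulate
$$\hat A'Y=\frac1{\mathcal B}\sum_ix_i\sum_a\omega_a(a_i)Y_{a,:}.$$
Neither estimate is stored, so the memory is $O((d+g)k)=O(dk)$.

By (10), $\|\hat A'\hat A^\top-F\|\le3\sqrt\chi\rho$. The proof of Theorem 2 now applies with $\Delta=1$, and the algorithm reads only $O(T^2)$ batches. ∎
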